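# When Stochastic Multidimensional Scaling Comes to Rest

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic SMACOF embeds a network by repeatedly applying a majorization step to a random subgraph. Its convergence theory requires all node pairs to be sampled alike, which a range-limited network cannot do. This paper characterizes the sampling laws that let the algorithm come to rest. For planar embeddings of any uniquely localizable network, and under a generic nondegeneracy condition, there are only two cases. If the law satisfies one linear dependence on each cycle, the averaged algorithm is a filtered form of batch SMACOF for a reweighted stress. Otherwise, for almost all dissimilarities, it has no rigid fixed point, and near a generic stable configuration the shape converges while the embedding rotates forever. Two unreliable links at one node already produce the second case, as do unequal cluster-head rates in the star-based localization protocol.

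## I. Introduction

Multidimensional scaling (MDS) places objects in a Euclidean space so that their distances fit given dissimilarities. The misfit, called the stress, is usually minimized by the SMACOF algorithm [2]. Cheaper methods correct one pair of points at a time [3]–[5] and amount to stochastic gradient descent. Rajawat and Kumar [1] introduced stochastic SMACOF, which corrects a whole random subgraph by solving its Laplacian system. They relate it to an averaged algorithm that converges to a stationary point of the mean stress. Their argument uses a symmetry assumption, (A5) in [1], which they note is violated in network localization.

One might expect that dropping this assumption merely reweights the stress, since each step is a descent step for the sampled subgraph. However, the preconditioner and the gradient are computed from the same sample, so the mean step need not descend any stress. This raises a basic question: for which sampling laws does the algorithm have a point to converge to?

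The closest known phenomenon comes from formation control. Mou et al. [6] showed that a rigid formation generically rotates when the two ends of a link disagree about its length, and a rank criterion for motion caused by measurement offsets appears in [7]. Non-reciprocal controllers with realizable distances are studied in [8]. In stochastic SMACOF both ends of a link use the same measurement, so any rotation is caused by the sampling. To our knowledge, neither this effect nor the laws that avoid it have been identified.

The first contribution of this paper is a dichotomy between reweighted SMACOF and the absence of rigid fixed points (Proposition 1). Its proof shows that the slopes a graph can realize determine its incidence vectors, up to scaling and a change of basis. It builds on the method of Lovász and Yemini [9], Martin's tree polynomials [10], and the extension of slope rigidity to vector configurations [11]. The second contribution describes the resulting rotation of the random iterates (Proposition 2). The third settles which case occurs for star clusters and for unreliable links (Sec. IV).

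Regarding notation, $\mathbf 1_{\mathcal K}$ is the indicator vector of a node set $\mathcal K$, $\mathbb H\subset\mathbb R^N$ is the space of zero-sum vectors, $\dagger$ is the pseudoinverse, and $\langle\cdot,\cdot\rangle$ is the trace inner product. Planar rotations are $e^{\theta S}$, where $S=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. For a link set $\mathcal A$, $V(\mathcal A)$ is its set of end nodes, and $\mathcal A-i$ consists of its links that avoid node $i$.

## II. Background and Problem Statement

### A. Stochastic SMACOF

Let $\mathcal G=(\mathcal N,\mathcal E)$ be a connected graph on $N$ nodes, and let the rows of $X\in\mathbb H^P$ be their centered positions. For a link $e=(i,j)$, put
$$b_e=\mathbf 1_i-\mathbf 1_j,\qquad x_e=X^Tb_e,\qquad d_e(X)=\sqrt{\|x_e\|^2+\epsilon_x},$$
where $\epsilon_x\ge0$ is the smoothing constant of [1]. Given weights $c$ and dissimilarities $\delta$, define
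$$\sigma_c(X)=\sum_e c_e(\delta_e-d_e(X))^2,\quad L_c=\sum_e c_eb_eb_e^T,\quad B_c(X)=\sum_e\frac{c_e\delta_e}{d_e(X)}b_eb_e^T,$$
with $\delta_e/0:=0$. Then $\frac12\nabla\sigma_c=(L_c-B_c(X))X$ wherever all $d_e>0$.

Write $L_t$ and $B_t$ for these matrices when they are formed from random weights $w(t)\ge0$ and measurements $\delta(t)$. The update of [1] is
$$X_{t+1}=(I-\mu_tL_t^\dagger L_t)X_t+\mu_tL_t^\dagger B_t(X_t)X_t.\tag{1}$$

### B. General sampling laws

The distribution of the vector $w(t)$ is called the *sampling law*. It is arbitrary, except that every link has positive weight with positive probability. Define the *gain* of link $e$ as
$$g_e:=\mathbb E\big[w_e(t)L_t^\dagger b_e\big]\in\mathbb H.$$
The vector inside the expectation is a zero-mean electrical potential with total drop at most one, so its entries lie in $[-1,1]$.

If $\delta(t)$ has mean $\delta$ and is independent of $w(t)$, the averaged algorithm is $X\mapsto X-\mu F_\delta(X)$, where
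$$F_\delta(X)=\sum_e\omega_e\,g_ex_e^T,\qquad \omega_e=1-\delta_e/d_e(X).\tag{2}$$
The problem is to decide which sampling laws allow $F_\delta$ to vanish.

## III. A Dichotomy for Stochastic SMACOF

### A. Balanced sampling laws

Call a law *balanced* if there are nonzero real numbers $c_e$ and a linear map $M$ on $\mathbb H$ such that
$$g_e=c_eMb_e\qquad\text{for all }e\in\mathcal E.\tag{3}$$

The matrix $Q:=\sum_eg_eb_e^T=\mathbb E[L_t^\dagger L_t]$ is a mean of orthogonal projections. It is positive definite on $\mathbb H$, since $y^TQy=0$ forces $b_e^Ty=0$ on every link. Under (3), $Q=ML_c$. Hence $M$ and $L_c$ are invertible on $\mathbb H$, and
$$F_\delta(X)=\tfrac12M\nabla\sigma_c(X)=Q\big(X-L_c^\dagger B_c(X)X\big).\tag{4}$$
Thus the averaged step is the batch SMACOF step for the weights $c$, filtered through $Q$. The following laws are balanced, all with $c>0$.

- A law invariant under all node permutations, as in [1], has $g_e\propto b_e$ by symmetry.
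- Any law on disjoint unit-weight cliques has $g_e\propto b_e$, because $L^\dagger b_e=b_e/p$ in a clique of size $p$. This includes pairwise updates.
- Deterministic weights give $g_e=w_eL_w^\dagger b_e$.
- A spanning tree drawn with probability proportional to $\prod w_e$ gives the same gains $w_eL_w^\dagger b_e$. This is Kirchhoff's theorem that the mean unit flow along the tree path between two nodes is the electrical flow; see [12] for the least-squares form.

### B. Asymptotic performance

#### 1) Assumptions

Let $P=2$, and assume the following.

- **(H1)** The pairs $(w(t),\delta(t))$ are i.i.d. over time. The vector $\delta(t)$ is bounded, has mean $\delta$, and is independent of $w(t)$.
- **(H2)** $N\ge4$, and $\mathcal G$ is generically globally rigid in the plane.
- **(H3)** The gains on every spanning tree of $\mathcal G$ are linearly independent.
- **(H4)** The step sizes are deterministic and positive, with $\sum\mu_t=\infty$ and $\sum\mu_t^2<\infty$.

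Assumption (H2) says that the link lengths determine a generic configuration up to congruence. It implies that $\mathcal G$ is 3-connected [13] and that its rigidity matroid is connected [14]. Assumption (H4) is a long-memory regime of the kind suggested in [1, Remark 1], and is used only in statements about the random iterates.

Assumption (H3) holds for every balanced law and is open in the gains. It is also generic. If the gains depend polynomially on parameters and one parameter value is balanced, then (H3) holds for almost all values. Sec. V shows that it cannot be removed.

For $\mathcal A\subseteq\mathcal E$, let $r_b(\mathcal A)$ and $r_g(\mathcal A)$ be the ranks of $\{b_e\}_{e\in\mathcal A}$ and $\{g_e\}_{e\in\mathcal A}$. Every forest extends to a spanning tree, so (H3) gives
$$r_g(\mathcal A)\ge r_b(\mathcal A).\tag{5}$$
Balance can then be tested cycle by cycle.

**Lemma 1.** *Under (H2) and (H3), the following are equivalent: (i) the law is balanced; (ii) the gains on every cycle are linearly dependent; (iii) $r_g(\mathcal E-i)\le N-2$ for every node $i$.*

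This is a form of the unique representability of graphic matroids [15]. Appendix A gives a direct proof.

#### 2) Fixed points of the averaged algorithm

Call $X$ *rigid* if all $x_e\neq0$ and the only $X'\in\mathbb H^2$ with $x'_e\in\mathbb Rx_e$ for all $e$ are the multiples of $X$. Turning $X'$ by a right angle shows that this is the usual infinitesimal rigidity.

The rigid configurations form an open set $\mathcal R$ of full measure. They have rank two, and they remain rigid under invertible linear maps of the plane. On the complete graph, rigid simply means that the points are distinct and not all collinear. Some such restriction is needed, since (1) keeps a collinear configuration collinear.

**Proposition 1.** *Assume (H1)–(H4). If the law is balanced, the rigid fixed points of the averaged algorithm are the rigid stationary points of $\sigma_c$. If it is not balanced, the following hold for every initialization.*

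*(a) For almost every $\delta$, the averaged algorithm has no rigid fixed point, and the probability that $X_t$ converges to a rigid configuration is zero.*

*(b) Fix any nonzero weights $c_e$. For almost every $\delta$, the probability that $X_tX_t^T\to XX^T$ for some rigid stationary point $X$ of $\sigma_c$ is zero.*

Part (b) applies in particular to the mean stress, $c=\mathbb E[w(t)]$. It shows that realigning the iterates by rotations does not repair the failure.

In contrast, a balanced law with $c>0$ has rigid fixed points for all $\delta$ near $d(Z)$, for any rigid $Z$. Indeed, at $\delta=d(Z)$ the rotations of $Z$ form an isolated compact set of minimizers, so a local minimizer persists nearby.

The main step of the proof is the next lemma, which is established in Appendix B.

**Lemma 2.** *Assume (H2) and (H3). Suppose that for every $Y$ in a nonempty open subset of $\mathbb H^2$ there is an $X$ such that each $x_e$ is a nonzero multiple of $Y^Tg_e$. Then the law is balanced.*

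*Proof of Proposition 1.* The balanced case is (4), so suppose that the law is unbalanced. All sets and maps below are semialgebraic, and we use the fiber dimension formula for such maps [16].

Put $n=2(N-1)$, and let $k(X)$ be the codimension of $\operatorname{span}\{g_ex_e^T\}$ in $\mathbb H^2$. Define
$$\mathcal V=\Big\{(X,\omega)\in\mathcal R\times\mathbb R^{\mathcal E}:\sum_e\omega_eg_ex_e^T=0\Big\},$$
$$\mathcal W=\{(X,Y)\in\mathcal R\times\mathbb H^2:\ Y^Tg_e\in\mathbb Rx_e\text{ for all }e\}.$$
The fiber of $\mathcal V$ over $X$ has dimension $|\mathcal E|-n+k(X)$. The fiber of $\mathcal W$ has dimension $k(X)$, because $Y$ lies in it exactly when $YS$ is orthogonal to every $g_ex_e^T$. Therefore
$$\dim\mathcal V=\dim\mathcal W+|\mathcal E|-n.\tag{6}$$

*Step 1: $\dim\mathcal W\le n$.* Split $\mathcal W$ according to the set $\mathcal O=\{e:Y^Tg_e=0\}$.

On the piece with $\mathcal O=\emptyset$, rigidity shows that $Y$ determines $X$ up to scale. If this piece had dimension above $n$, its projection to $Y$ would have dimension $n$ and so contain an open set. Lemma 2 excludes this.

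On a piece with $\mathcal O\ne\emptyset$, the matrix $Y$ lies in a space of dimension $n-2r_g(\mathcal O)$. Fix a point $(X,Y)$ of the piece. The fiber over $Y$ is contained in the linear space
$$\Lambda=\{X':x'_e\in\mathbb Rx_e\text{ for all }e\notin\mathcal O\}.$$
If $X'\in\Lambda$ has $x'_e=0$ on $\mathcal O$, then $X'=\lambda X$ by rigidity, and $\lambda=0$ because $x_e\ne0$. So the map $X'\mapsto(x'_e)_{e\in\mathcal O}$ is injective on $\Lambda$. By (5), $\dim\Lambda\le2r_b(\mathcal O)\le2r_g(\mathcal O)$, and the piece has dimension at most $n$.

This proves the claim. Together with (6), it yields
$$\dim\mathcal V\le|\mathcal E|,\qquad k(X)=0\ \text{ for almost every }X.\tag{7}$$

*Step 2: fixed points.* Define $\Delta(X,\omega)=\big(d_e(X)(1-\omega_e)\big)_e$. By (2), a rigid fixed point exists exactly when $\delta\in\Delta(\mathcal V)$. Rotating $X$ preserves both $\mathcal V$ and $\Delta$, so every nonempty fiber contains a circle. Hence $\dim\Delta(\mathcal V)<|\mathcal E|$.

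*Step 3: fixed shapes.* Let
$$\mathcal V_c=\Big\{(X,\omega)\in\mathcal R\times\mathbb R^{\mathcal E}:\sum_ec_e\omega_eb_ex_e^T=0\Big\}.$$
For rigid $X$, the matrices $b_ex_e^T$ span a hyperplane, so $\dim\mathcal V_c=|\mathcal E|+1$. Put $\Theta=\sum_e\omega_eg_eb_e^T$, and let $\mathcal V'\subset\mathcal V_c$ be the subset on which $\Theta X=\beta XS$ for some $\beta\ne0$.

For $a>0$, map $(X,\omega)\in\mathcal V'$ to $(X',\omega)\in\mathcal V_c$, where $X'=X\operatorname{diag}(1,a)$. Then
$$\Theta X'=X'\begin{pmatrix}0&\beta a\\-\beta/a&0\end{pmatrix}.$$
Since $X'$ has rank two, $(X',\omega)$ determines $a$. Thus $\mathcal V'\times(0,\infty)$ injects into $\mathcal V_c$, and $\dim\mathcal V'\le|\mathcal E|$. As in Step 2, $\Delta(\mathcal V\cup\mathcal V')$ is a null set. For $\delta$ outside it, no rigid stationary point of $\sigma_c$ satisfies $F_\delta(X)\in\mathbb R\,XS$.

*Step 4: the iterates.* Write (1) as $X_{t+1}=X_t-\mu_t(F_\delta(X_t)+\xi_t)$. The $\xi_t$ are martingale differences with $\|\xi_t\|\le C(1+\|X_t\|)$. On the event that $(X_t)$ is bounded, the series $\sum\mu_t\xi_t$ and $\sum\mu_t\xi_tX_t^T$ converge almost surely.

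If $X_t\to X\in\mathcal R$, then $\sum\mu_tF_\delta(X_t)$ converges, so $F_\delta(X)=0$ by (H4). Step 2 now gives (a).

For (b), apply the same argument to $X_tX_t^T$. Its mean increment is $-\mu_t\Phi(X_t)+O(\mu_t^2)$, where
$$\Phi(X)=F_\delta(X)X^T+XF_\delta(X)^T$$
is invariant under orthogonal maps of the plane. So $X_tX_t^T\to XX^T$ with $X$ rigid forces $\Phi(X)=0$. Since $X$ has rank two, this means $F_\delta(X)\in\mathbb R\,XS$, which Step 3 excludes. ∎

#### 3) Rotation of the embedding

It remains to see what the iterates do instead. Let $Z$ be rigid. At $\delta=d(Z)$, the derivative of $F_\delta$ at $Z$ is
$$\mathcal J(Y)=\sum_e\frac{b_e^TYz_e}{d_e(Z)^2}\,g_ez_e^T,$$
which annihilates $ZS$. Call $Z$ *stable* if the other $n-1$ eigenvalues of $\mathcal J$ have positive real parts. This condition is open in $Z$ and in the gains.

Every rigid $Z$ is stable if the law is balanced with $c>0$ and $M+M^T$ is positive definite. In that case $\mathcal J=M\mathcal H$, with $\mathcal H$ positive semidefinite of rank $n-1$. It has the eigenvalues of $\mathcal H^{1/2}M\mathcal H^{1/2}$, whose symmetric part is positive definite on the range of $\mathcal H$.

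**Proposition 2.** *Assume (H1)–(H4), and let $Z$ be stable. There are analytic functions $X(\delta)$ and $\Omega(\delta)$, equal to $Z$ and $0$ at $\delta=d(Z)$, and a constant $C$ independent of the step sizes, with the following property. For $\delta$ near $d(Z)$ and $X_0$ near $Z$, with probability at least $1-C\sum\mu_t^2$,*
$$X_t=\bar X_te^{\theta_tS},\qquad\bar X_t\to X(\delta),\qquad\theta_{t+1}-\theta_t\to0,\qquad\frac{\theta_t}{\sum_{s<t}\mu_s}\to\Omega(\delta).$$
*If the law is balanced, then $\Omega\equiv0$. If it is not, then $\nabla\Omega(d(Z))\ne0$ for almost every stable $Z$.*

In the unbalanced case, almost every small bias in the dissimilarities therefore makes the embedding complete infinitely many revolutions.

*Proof.* Let $\Sigma$ be the orthogonal complement of $ZS$, which contains $Z$. Each configuration near $Z$ is uniquely $\bar Xe^{\theta S}$ with $\bar X\in\Sigma$ near $Z$ and $\theta$ near zero. Split
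$$F_\delta(\bar X)=f_\delta(\bar X)-h_\delta(\bar X)\,\bar XS,\qquad f_\delta(\bar X)\in\Sigma,\quad h_\delta(\bar X)\in\mathbb R.$$
At $\delta=d(Z)$, the derivative of $f_\delta$ at $Z$ is the map induced by $\mathcal J$ modulo $ZS$, so its eigenvalues have positive real parts. The implicit function theorem gives a zero $X(\delta)$ of $f_\delta$. Setting $\Omega(\delta)=h_\delta(X(\delta))$, we have
$$F_\delta(X(\delta))=-\Omega(\delta)X(\delta)S.\tag{8}$$

Let $\Psi$ be the left null vector of $\mathcal J$ with $\langle\Psi,ZS\rangle=1$. Differentiating (8) and pairing with $\Psi$ gives
$$\frac{\partial\Omega}{\partial\delta_e}(d(Z))=\frac{\langle\Psi,g_ez_e^T\rangle}{d_e(Z)}.$$
These derivatives cannot all vanish when $k(Z)=0$. For an unbalanced law, this holds for almost every $Z$ by (7).

For a balanced law, rotation invariance gives $\langle\nabla\sigma_c(X),XS\rangle=0$. Then (4) and (8) imply $\Omega\,\langle M^{-1}XS,XS\rangle=0$ at $X=X(\delta)$. The second factor is nonzero near $Z$, because $\Psi$ is a multiple of $M^{-T}ZS$. Hence $\Omega\equiv0$.

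The rest is a standard stochastic approximation argument. By Lyapunov's theorem, there are an inner product on $\Sigma$ and constants $\alpha,\rho>0$ such that, for $\delta$ near $d(Z)$,
$$\langle\bar X-X(\delta),f_\delta(\bar X)\rangle_*\ge\alpha\|\bar X-X(\delta)\|_*^2\quad\text{whenever }\|\bar X-X(\delta)\|_*^2\le\rho.$$
Let $v_t=\|\bar X_t-X(\delta)\|_*^2$, and let $T$ be the first time that $v_t>\rho$. By enlarging $C$, we may assume that $\sum\mu_t^2$ is small. Since (1) commutes with rotations, Taylor's formula gives, for $t<T$,
$$v_{t+1}\le(1-2\alpha\mu_t)v_t+\mu_t\eta_t+C_1\mu_t^2,$$
$$\theta_{t+1}=\theta_t+\mu_t\big(h_\delta(\bar X_t)+\zeta_t\big)+O(\mu_t^2),$$
where $\eta_t$ and $\zeta_t$ are bounded martingale differences.

If $v_0$ and $C_1\sum\mu_t^2$ are at most $\rho/3$, then $T<\infty$ requires the stopped martingale $\sum\mu_t\eta_t$ to exceed $\rho/3$. Kolmogorov's inequality bounds this probability by $C\sum\mu_t^2$. The Robbins–Siegmund theorem [17], applied to $v_t\mathbf 1\{T>t\}$, gives $v_t\to0$ almost surely on $\{T=\infty\}$. Summing the recursion for $\theta_t$ completes the proof. ∎

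**Remark 1.** Unbiased measurements of a planar network give $\delta=d(Z)$, which lies in the exceptional set of Proposition 1. Rotation requires a mean error, such as a range bias, the reuse of one noisy set of measurements, or non-Euclidean dissimilarities.

## IV. Implementation Aspects

Assumption (H2) remains in force in this section.

### A. Localization with star clusters

In the protocol of [1, Sec. IV-A], a cluster head applies (1) to a star centered at itself. Consider the version with one cluster per step, in which node $j$ is the head with probability $\pi_j>0$ and recruits all its neighbors. Let $\mathcal N_j$ be its closed neighborhood, and put $a_j=\mathbf 1_{\mathcal N_j}/|\mathcal N_j|$ and $A=[a_1\cdots a_N]$.

**Proposition 3.** *If all $\pi_j$ are equal, the law is balanced, with equal weights and $M=I+A$. If some triangle of $\mathcal G$ has three distinct closed neighborhoods and head probabilities that are not all equal, the law is unbalanced. Assumption (H3) holds for almost every $\pi$, and for every $\pi$ close to uniform.*

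*Proof.* When $j$ is the head, $w_{ij}L^\dagger b_{ij}=\mathbf 1_i-a_j$, whatever the positive weights. Hence
$$g_{ij}=\pi_j(\mathbf 1_i-a_j)-\pi_i(\mathbf 1_j-a_i).$$
For equal probabilities this is $(I+A)b_{ij}/N$. The claims about (H3) follow, since the gains are linear in $\pi$.

Now let $\{1,2,3\}$ be a triangle with distinct closed neighborhoods. Suppose that $\sum\phi_{ij}g_{ij}/(\pi_i\pi_j)=0$ with $\phi\ne0$, the sum being over $ij=12,23,31$. Each of $a_1,a_2,a_3$ is constant on the triangle. Comparing its three coordinates gives, for some $\lambda$,
$$\phi_{12}-\phi_{31}=\lambda\pi_1,\qquad\phi_{23}-\phi_{12}=\lambda\pi_2,\qquad\phi_{31}-\phi_{23}=\lambda\pi_3.$$
Adding these shows that $\lambda=0$, so $\phi$ is constant. The dependence becomes
$$(\pi_2^{-1}-\pi_3^{-1})a_1+(\pi_3^{-1}-\pi_1^{-1})a_2+(\pi_1^{-1}-\pi_2^{-1})a_3=0.$$
The coefficients sum to zero. Unless they all vanish, one $a_j$ is a proper mixture of the other two. This is impossible, because a proper mixture of the uniform distributions on two distinct intersecting sets is not uniform. Thus $\pi_1=\pi_2=\pi_3$. ∎

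**Remark 2.** The imbalance comes from the terms $a_j$, which recenter each cluster. Suppose instead that the head stays still and only its neighbors move, as in the Force Scheme [18]. The mean increment of node $i$ is then $-\mu/(2\pi_i)$ times the $i$-th row of $\nabla\sigma_c$, with $c_{ij}=\pi_i\pi_j$. This restores mean descent for all head probabilities at no extra cost.

### B. Unreliable links

Suppose that link $e$ has a fixed weight $w_e>0$, but is present only with probability $q_e\in(0,1]$, independently of the other links.

**Proposition 4.** *If exactly two links are unreliable and they share a node, the law is unbalanced. For almost every $q$, the law is unbalanced and satisfies (H3). For any rigid $Z$ and all $q$ close enough to the all-one vector, (H3) holds and $Z$ is stable.*

*Proof.* Let the two links be $e=(i,j)$ and $f=(i,k)$. Every sampled graph is connected, so $M:=\mathbb E[L_t^\dagger]$ is invertible on $\mathbb H$. Each reliable link $h$ has $g_h=w_hMb_h$.

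Let $L_0$ be the Laplacian without $e$ and $f$, and let $L_1=L_0+w_fb_fb_f^T$. For $a=0,1$, put $u_a=L_a^\dagger b_e$ and $\gamma_a=(1+w_eb_e^Tu_a)^{-1}$. With $p_1=q_f$ and $p_0=1-q_f$, the Sherman–Morrison formula gives
$$g_e=q_ew_e\sum_ap_a\gamma_au_a,\qquad Mb_e=\sum_ap_a(1-q_e+q_e\gamma_a)u_a,$$
$$u_1=u_0-\frac{w_f\,b_f^TL_0^\dagger b_e}{1+w_fb_f^TL_0^\dagger b_f}\,L_0^\dagger b_f.$$
The number $b_f^TL_0^\dagger b_e$ is the $(j,k)$ entry of the inverse of $L_0$ grounded at $i$. It is positive because $\mathcal G-i$ is connected. Hence $u_0,u_1$ are independent and $\gamma_0\ne\gamma_1$, so $g_e$ is not parallel to $Mb_e$.

Every realization of $L_t^\dagger$ maps $\Pi=\operatorname{span}(b_e,b_f)$ into $L_0^\dagger\Pi$. Therefore $g_e\in L_0^\dagger\Pi=M\Pi$, and $M^{-1}g_e=\alpha b_e+\beta b_f$ with $\beta\ne0$.

By 3-connectivity, some cycle through $e$ avoids $k$. Its other links have independent gains. Among all its links $h$, only $h=e$ gives a vector $M^{-1}g_h$ with a nonzero $k$-th entry. So the gains on this cycle are independent, and the law is unbalanced.

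The gains are polynomials in $q$, so this cycle remains independent for almost every $q$. The all-one vector gives a balanced law with $c=w$ and $M=L_w^\dagger$, from which the remaining claims follow. ∎

### C. Visualization in higher dimensions

When all pairs can be sampled, balance governs every embedding dimension, provided that a null set of configurations is excluded.

**Proposition 5.** *Let $\mathcal G$ be complete and $2\le P\le N-2$. If the law satisfies (H3) and is unbalanced, there is an open set of full measure in $\mathbb H^P$, independent of $\delta$, that contains no zero of $F_\delta$ for almost every $\delta$.*

The proof is given in Appendix C.

## V. Role of the Assumptions

### A. Assumption (H3) cannot be removed

On the complete graph, sample a uniform spanning tree among those containing a fixed link $e$. This is the limit of the weighted tree law of Sec. III-A as $w_e\to\infty$. Hence $g_f=Mb_f$ for $f\ne e$, where $M=\lim L_w^\dagger$ is symmetric and $Mb_e=0$. These gains lie in a hyperplane, so (H3) fails and the law is unbalanced.

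Let $X$ minimize the unit-weight stress subject to $d_e(X)=\delta_e$. Then $\omega_e=0$, and $\sum_{f\ne e}\omega_fb_fx_f^T$ is a multiple of $b_ex_e^T$, so $F_\delta(X)=0$. This $X$ is rigid for all $\delta$ near $d(Z)$ when $Z$ is rigid. Rigid fixed points therefore exist for an open set of data.

### B. Stability is not automatic

Take a node $0$ and two groups of three nodes. Choose one leader uniformly and independently in each group, join both leaders to $0$, and join every other group member to the leader of the opposite group.

Place the six group members on a horizontal line, and move node $0$ vertically to infinity. Then $\mathcal J$ tends to a block-diagonal map whose vertical block has the eigenvalues of $[b_{0k}^Tg_{0j}]_{k,j}$. Each entry is the probability that link $(0,j)$ lies on the tree path from $0$ to $k$. It equals $1/3$ for $k=j$, $2/9$ across groups, and zero otherwise. The difference of the group indicators is thus an eigenvector with eigenvalue $-1/3$.

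By continuity, an open set of rigid configurations is linearly unstable for the averaged algorithm, even with exact distances.

## VI. Conclusion

Under (H1)–(H4), the symmetry assumption of [1] is replaced by balance. Balanced laws reproduce weighted SMACOF on average. All other laws lose their rigid fixed points for almost all data, and near generic stable configurations they make the embedding rotate indefinitely. Two cases are not settled here: sparse networks in three or more dimensions, and weights that depend on the dissimilarities, such as Sammon's.

## Appendix A: Proof of Lemma 1

The vectors $b_e$ on a cycle are dependent, so (i) implies (ii). Under (ii) and (H3), the gains on a spanning tree of $\mathcal G-i$ span all gains on $\mathcal E-i$, which gives (iii).

Assume (iii). For each $i$, choose a nonzero $\kappa_i\in\mathbb H$ orthogonal to the gains on $\mathcal E-i$. Any link $e$ at $i$ extends a spanning tree of $\mathcal G-i$ to one of $\mathcal G$, so (H3) gives $\kappa_i^Tg_e\ne0$.

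Since $\dim\mathbb H=N-1$, there is a nontrivial relation $\sum_i\alpha_i\kappa_i=0$. Pairing it with $g_e$ for $e=(i,j)$ yields
$$c_e:=\alpha_i\kappa_i^Tg_e=-\alpha_j\kappa_j^Tg_e.$$
By connectivity, all $\alpha_i$ and all $c_e$ are nonzero. The matrix $K$ with rows $\alpha_i\kappa_i^T$ satisfies $Kg_e=c_eb_e$ for every link. It therefore maps $\mathbb H$ onto $\mathbb H$, and its inverse there is the required $M$. ∎

## Appendix B: Proof of Lemma 2

We use three published results.

- **(R1)** [19], [9]. A link set is independent in the planar rigidity matroid if and only if each nonempty subset $\mathcal A$ has $|\mathcal A|\le2|V(\mathcal A)|-3$. A set of rank $2|V(\mathcal A)|-3$ is called rigid. It is connected and stays connected when one node is deleted. A circuit of this matroid is rigid and is the disjoint union of two spanning trees of its nodes.
- **(R2)** [20]. Given two matroids on a set, with rank functions $r_1$ and $r_2$, the set splits into an independent set of each if and only if $|\mathcal A|\le r_1(\mathcal A)+r_2(\mathcal A)$ for every subset $\mathcal A$.
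- **(R3)** [21], [22]. Intersect finitely many nonzero subspaces with a generic hyperplane. The intersections span a space of dimension $\min\sum_l(m_l-1)$. The minimum is over partitions of the family, and $m_l$ is the dimension spanned by the $l$-th part.

Write $Y=[y_1\ y_2]$, and define the rational functions $s_e(Y)=y_2^Tg_e/y_1^Tg_e$. After shrinking the open set in the hypothesis, no denominator vanishes there. Then $s_e(Y)$ is also the slope of $x_e$.

The gradient of $s_e$ spans the intersection of the plane $\{g_eu^T:u\in\mathbb R^2\}$ with the hyperplane $Y^\perp$. By (R3) and the Jacobian criterion,
$$\operatorname{trdeg}\{s_e\}_{e\in\mathcal A}=\min_{\mathcal A=\bigsqcup\mathcal A_l}\ \sum_l\big(2r_g(\mathcal A_l)-1\big).\tag{9}$$

In the first three steps, $\mathcal C$ is a circuit of the rigidity matroid, with $\nu+1$ nodes and $2\nu$ links.

*Step 1: $r_g(\mathcal C)=\nu$.* Express the vectors $b_e$, $e\in\mathcal C$, in a basis of their $\nu$-dimensional span. Let $\tau_b(s)$ be the determinant of the $2\nu\times2\nu$ matrix with rows $[\,b_e^T,\ s_eb_e^T\,]$, with the $s_e$ treated as indeterminates. This is the tree polynomial of [10].

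By Laplace expansion, $\prod_{e\in\mathcal A}s_e$ occurs in $\tau_b$ exactly when $\mathcal A$ and $\mathcal C\setminus\mathcal A$ both index bases. So $\tau_b\ne0$ by (R1). The columns $x^1,x^2$ of the configuration in the hypothesis satisfy $b_e^Tx^2=s_e(Y)\,b_e^Tx^1$ and $b_e^Tx^1\ne0$. They supply a nonzero kernel vector, so $\tau_b(s(Y))=0$ on an open set, and hence identically.

For a nonempty proper subset $\mathcal A\subset\mathcal C$, applying (R1) to each connected component and then using (5) gives
$$|\mathcal A|\le2r_b(\mathcal A)-1\le2r_g(\mathcal A)-1.$$
By (9), every proper subfamily of $\{s_e\}_{e\in\mathcal C}$ is algebraically independent. Moreover, every nontrivial partition of $\mathcal C$ contributes at least $2\nu$ to (9). The whole family is dependent, so the trivial partition must give $2r_g(\mathcal C)-1<2\nu$. With (5), this yields $r_g(\mathcal C)=\nu$.

*Step 2: comparison of two determinants.* Step 1 allows $\tau_g$ to be defined from the gains in the same way. The columns of $Y$ supply a kernel vector, so $\tau_g(s(Y))\equiv0$.

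The polynomial relations among the $2\nu$ slopes form a prime ideal of height one, which is generated by a single polynomial $\tau$. Every variable occurs in $\tau$, since proper subfamilies are independent. Both $\tau_b$ and $\tau_g$ are multiples of $\tau$ and have degree at most one in each variable. They are therefore constant multiples of $\tau$, and
$$\tau_g=\lambda\tau_b\quad\text{for some }\lambda\in\mathbb R.\tag{10}$$

*Step 3: $r_g(\mathcal C-i)=\nu-1$ for $i\in V(\mathcal C)$.* By (5) and Step 1, the only alternative is $r_g(\mathcal C-i)=\nu$. Suppose that it holds, and let $\mathcal S$ be the set of links of $\mathcal C$ at $i$. We claim that
$$|\mathcal A|+|\mathcal S|\le r_g(\mathcal A)+r_g(\mathcal A\cup\mathcal S)\qquad\text{for all }\mathcal A\subseteq\mathcal C-i.\tag{11}$$

For $\mathcal A=\mathcal C-i$, both sides equal $2\nu$. Otherwise, consider the components of the graph $(V(\mathcal C)\setminus i,\mathcal A)$. Let the $l$-th have $n_l$ nodes and link set $\mathcal A_l$, and let $\mathcal S_l$ be the links of $\mathcal S$ entering it. Each $\mathcal A_l\cup\mathcal S_l$ is a proper subset of $\mathcal C$. By (R1),
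$$|\mathcal A_l|+|\mathcal S_l|\le\begin{cases}2n_l-1,&\mathcal S_l\ne\emptyset,\\2n_l-2,&\mathcal S_l=\emptyset.\end{cases}$$
In both cases the bound equals $r_b(\mathcal A_l)+r_b(\mathcal A_l\cup\mathcal S_l)$. These ranks add over $l$, because the pieces share at most the node $i$. Summing and using (5) proves (11).

The gains on $\mathcal S$ are independent by (H3). Apply (R2) on $\mathcal C-i$ to the rank functions $r_g(\mathcal A)$ and $r_g(\mathcal A\cup\mathcal S)-|\mathcal S|$. It splits $\mathcal C$ into two sets with independent gains, one of which contains $\mathcal S$. Both sets have $\nu$ elements, so $\tau_g$ has a monomial containing every variable of $\mathcal S$.

No such monomial occurs in $\tau_b$, because the complementary link set misses $i$ and is not a spanning tree. This contradicts (10).

*Step 4: from circuits to the network.* Call a link set $\mathcal D$ *good* if it is rigid and
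$$r_g(\mathcal D-i)\le|V(\mathcal D)\setminus i|-1\qquad\text{for all }i\in\mathcal N.$$
Single links are good, and so are circuits, by Steps 1 and 3. We enlarge any good $\mathcal D\ne\mathcal E$ by an ear, in the manner of [14].

Extend a basis of $\mathcal D$ in the rigidity matroid to a basis $\mathcal B$ of $\mathcal E$. Some $f\notin\mathcal D\cup\mathcal B$ has a fundamental circuit $\mathcal C$ that meets $\mathcal D$. Otherwise $\mathcal B\setminus\mathcal D$ would span $\mathcal E\setminus\mathcal D$, and the matroid would be disconnected. Since $\mathcal B\cap(\mathcal D\cup\mathcal C)$ is independent,
$$2|V(\mathcal D)|-3+|\mathcal C\setminus\mathcal D|-1\le2|V(\mathcal D\cup\mathcal C)|-3.\tag{12}$$

With $U=V(\mathcal C)\cap V(\mathcal D)$, this is equivalent to $|\mathcal C\cap\mathcal D|\ge2|U|-3$. But $\mathcal C\cap\mathcal D$ is nonempty and independent, and its nodes lie in $U$. So equality holds, and $\mathcal C\cap\mathcal D$ is rigid with node set $U$. Equality in (12) also makes $\mathcal D\cup\mathcal C$ rigid.

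By (R1) and (5), $r_g((\mathcal C\cap\mathcal D)-i)\ge|U\setminus i|-1$. Submodularity of rank gives
$$r_g((\mathcal D\cup\mathcal C)-i)\le(|V(\mathcal D)\setminus i|-1)+(|V(\mathcal C)\setminus i|-1)-(|U\setminus i|-1).$$
The right side equals $|V(\mathcal D\cup\mathcal C)\setminus i|-1$, so $\mathcal D\cup\mathcal C$ is good.

By induction, $\mathcal E$ is good. This is condition (iii) of Lemma 1, and the law is balanced. ∎

## Appendix C: Proof of Proposition 5

We first find a set $\mathcal K$ of $N-P+1$ nodes whose internal gains have rank at least $|\mathcal K|$. Suppose there is none. By (H3), the gains within any set of this size are then spanned by the gains on each of its spanning stars.

Take distinct $i,j,k$, and expand $g_{jk}$ in the basis $\{g_{il}\}_{l\ne i}$. Since $3\le N-P+1\le N-1$, each $l\notin\{i,j,k\}$ is avoided by some set of this size containing $i,j,k$. Hence $g_{jk}\in\operatorname{span}(g_{ij},g_{ik})$. This implies condition (iii) of Lemma 1, a contradiction.

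Now let $X$ have as columns the centered indicators of the $P-1$ nodes outside $\mathcal K$, followed by a centered vector with distinct entries. In a relation $\sum_e\omega_eg_ex_e^T=0$, the column belonging to a node outside $\mathcal K$ involves only the star at that node. By (H3), $\omega$ vanishes on that star.

There are $(P-1)(N-1)-\binom{P-1}2$ links in these stars. The links within $\mathcal K$ contribute at least $N-P+1$ further dimensions through the last column. Thus the codimension $k(X)$ of $\operatorname{span}\{g_ex_e^T\}$ in $\mathbb H^P$ satisfies
$$k(X)\le\binom{P-1}2+P-2=\binom P2-1.$$

The configurations with distinct points, rank $P$, and $k(X)<\binom P2$ therefore form a nonempty, rotation-invariant, Zariski-open set. Over this set, the analogue of $\mathcal V$ has dimension less than $|\mathcal E|+\binom P2$. Every nonempty fiber of $\Delta$ contains a rotation orbit of dimension $\binom P2$, so the image of $\Delta$ has measure zero. ∎
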